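# The sample and query complexity of the hypothesis space bounded by a bottom clause

Claude

*Autonomous unpublished manuscript*

**Abstract** Progol and Aleph search a space in which each literal of a bottom clause is used at most once, and in a fixed order. We determine what this incompleteness costs and what it gains, for function-free clauses without constants. Suppose that each literal may be used $r$ times. Over a fixed signature and ignoring modes, the worst-case number of random examples needed to learn one clause with $k\ge 24r$ body literals is $2^{\Theta(k\log(2+k/r^2))}$. For Progol's value $r=1$ this is $k^{\Theta(k)}$, against $O(k\log k)$ without the restriction. The lower bound holds however the clauses of the space are selected or combined into a classifier. Under mode declarations, the fixed order alone also has an exponential cost. With membership queries, a limit on reuse is an advantage. For bounded arity, a clause is exactly identified from one positive example in polynomial time, provided that no match of the clause uses a literal of the example more than twice. The clause may be cyclic and non-determinate. With three uses, identification can require queries of total size $2^{\Omega(N/\log N)}$, where $N$ is the length of the bottom clause.

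**Keywords** Bottom clause · Incompleteness · Sample complexity · Membership queries · Least generalisation

## 1 Introduction

Progol (Muggleton 1995), Aleph (Srinivasan 2007) and ProGolem (Muggleton et al. 2009) build a bottom clause $\bot$ from one example and search among its generalisations. Tamaddoni-Nezhad and Muggleton (2009) identified the space which is actually searched. It omits generalisations for two reasons: literals must follow the order of $\bot$, and each literal of $\bot$ can be selected only once. These are the first and second types of incompleteness of Badea and Stanciu (1999). In return the space has short least generalisations, which were proposed as a replacement for those of Plotkin (1971).

These systems work well in practice, and it has been argued that the second type of incompleteness is harmless. A missing clause does not settle the matter, because a learner can try other seeds and combine several clauses. The real question is how the restriction changes what can be learned, and from how much data. In this paper we answer it for random examples and for membership queries. We allow each literal of $\bot$ to be used $r$ times, so that $r=1$ is Progol's space.

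1. **Random examples.** Ignoring modes, we give an invariant which determines, up to a constant factor and an additive term, the sample complexity of every connected target with a propositional head (Theorem 1). The worst case over targets with $k\ge24r$ body literals is $2^{\Theta(k\log(2+k/r^2))}$ (Corollary 1). The hard target is simple: it says that all the items of a list have some property. For $r=1$, Plotkin's generalisation almost always finds it from three positive examples, while the bounded space needs $k^{\Omega(k)}$.
2. **Repairs.** Tamaddoni-Nezhad and Muggleton (2009, Sect. 8) suggest two relaxations, one for each type of incompleteness. Each leaves an exponential cost (Theorems 3 and 4). So does using the least generalisation of any fixed number of examples as the bottom clause.
3. **Queries.** For bounded arity, one positive example and polynomially many membership queries identify the target, if every match of the target in the example is at most two-to-one (Theorem 5). This fails for three-to-one matches (Theorem 6). Both this lower bound and those above are unconditional.

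Section 2 fixes notation. Section 3 characterises the sample complexity, and Sect. 4 proves the lower bounds for the two types of incompleteness. Section 5 gives the query algorithm and Sect. 6 its limit. Section 7 discusses earlier work and Sect. 8 concludes.

## 2 Preliminaries

Unless stated otherwise, clauses are definite and have no function symbols or constants. In Sects. 3 and 4 the signature is finite and fixed, and hidden constants may depend on it.

**Definition 1 (Match)** A *match* of $C$ in $D$ is a substitution $\theta$ with $C\theta\subseteq D$. We write $C\succeq D$ if one exists. A literal or variable $x$ of $C$ *lies over* $x\theta$. The match is *$r$-to-one* if at most $r$ literals lie over each literal of $D$, and it is *onto* if $C\theta=D$.

An *example* is a ground clause whose body lists the facts known about it. Replacing its constants by distinct variables gives its bottom clause, and we do not distinguish the two. A clause $C$ *covers* $e$ if $C\succeq e$. A theory covers $e$ if one of its clauses does. An example is *positive* if the target covers it.

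**Definition 2 ($\mathcal L_r$)** $\mathcal L_r(\bot)$ is the set of clauses which have an $r$-to-one match in $\bot$.

*Remark 1* Apart from the order of literals, $\mathcal L_1(\bot)$ is the language of Definitions 20 and 34 in Tamaddoni-Nezhad and Muggleton (2009). It contains every subclause of $\bot$ and every clause generated by Progol's implemented refinement operator. Limits on modes, depth and recall only make the space smaller.

**Definition 3 (Product)** Let $D_1,\dots,D_t$ have the same head predicate. The variables of $D_1\times\dots\times D_t$ are tuples of variables, one from each factor. It contains a literal if and only if, for every $j$, the $j$th projection of that literal is in $D_j$.

This is Plotkin's least general generalisation (lgg). A clause subsumes the product if and only if it subsumes every factor.

*Remark 2* We use two Chernoff bounds. If $Z$ is a sum of independent $0/1$ variables with mean $\mu$, then $\Pr[Z\le\mu/2]\le\exp(-\mu/8)$. Also $\Pr[Z\ge2\mu']\le\exp(-\mu'/3)$ for all $\mu'\ge\mu$.

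## 3 The sample complexity of a bounded hypothesis space

A learner receives a sample $S$ of $m$ independent examples labelled by a target clause $C$. It knows a bound $k\ge2$ on the number of body literals of $C$. It *learns $C$ to accuracy $\varepsilon$* if, for every distribution, its error is at most $\varepsilon$ with probability at least $2/3$. There are $2^{O(k\log k)}$ possible targets, so $O(k\log k/\varepsilon)$ examples suffice for an unrestricted learner (Blumer et al. 1987).

**Definition 4 (Confined learner)** Let $\mathcal H$ assign a set of clauses to each sample. A learner is *confined to* $\mathcal H$ if its prediction on a new example is determined by $S$, its random bits, and the set of clauses in $\mathcal H(S)$ which cover that example. We put
$$\mathcal H_r(S)=\bigcup_{e\in S}\mathcal L_r(e).$$

A confined learner has unlimited time and may use every example, positive or negative, as a seed. It may output a theory, take a weighted vote of clauses, or pass them as features to any statistical method.

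**Definition 5 (Serving)** A positive example $e'$ *serves* a positive example $e$ if $C\succeq H\succeq e$ for some $H\in\mathcal L_r(e')$. We write $\alpha_r(C)$ for the largest size of a family of positive examples in which no member serves another.

Every positive example serves itself. Theorem 2 below shows that $\alpha_r(C)$ is finite.

**Theorem 1** *Let $\alpha=\alpha_r(C)$.*

1. *There is a learner, independent of $C$, which outputs a subset of $\mathcal H_r(S)$ and learns $C$ to accuracy $\varepsilon$ from $O((\alpha+k\log k)/\varepsilon)$ examples.*
2. *Suppose that $C$ has a propositional head and that its body is connected through shared variables. If $\alpha\ge2$ and $\varepsilon\le1/8$, every learner confined to $\mathcal H_r$ needs more than $(\alpha-1)/(64\varepsilon)$ examples.*

*Proof* (1) Split the sample into halves $S_1$ and $S_2$. For each possible target $C'$, let $\mathcal T_{C'}$ be the set of clauses $H\in\mathcal H_r(S_1)$ with $C'\succeq H$. Output the theory $\mathcal T_{C'}$ with the fewest errors on $S_2$.

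The theory $\mathcal T_C$ covers no negative example. It covers every positive example which is served by a member of $S_1$. Among any $|S_1|+1$ examples, at most $\alpha$ are positive and served by none of the others. By symmetry, the expected error of $\mathcal T_C$ is at most $\alpha/(|S_1|+1)$. If $|S_1|\ge24\alpha/\varepsilon$, Markov's inequality makes this error at most $\varepsilon/4$ with probability at least $5/6$.

In that case, by Remark 2, the error rate of $\mathcal T_C$ on $S_2$ exceeds $\varepsilon/2$ with probability at most $\exp(-\varepsilon|S_2|/12)$. A candidate with true error above $\varepsilon$ has error rate at most $\varepsilon/2$ on $S_2$ with probability at most $\exp(-\varepsilon|S_2|/8)$. A union bound over the $2^{O(k\log k)}$ candidates completes the proof.

(2) Let $e_1,\dots,e_\alpha$ be a family as in Definition 5. Let $b$ bound the length of the clauses in all the $\mathcal L_r(e_i)$. Take all connected clauses with at most $b$ literals which $C$ does not subsume, one from each renaming class. Let $U$ be the clause whose body is the disjoint union of their bodies. Since $C$ is connected, $C\not\succeq U$. Hence $\bar e_i=e_i\times U$ is a negative example.

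Let $j\ne i$, and let $H$ belong to $\mathcal L_r(e_j)$ or $\mathcal L_r(\bar e_j)$. We claim that $H$ covers $e_i$ if and only if it covers $\bar e_i$. One direction follows from $\bar e_i\succeq e_i$. For the other, suppose $H\succeq e_i$. It is enough to show $H\succeq U$.

- If $H\in\mathcal L_r(\bar e_j)$, then $H\succeq\bar e_j\succeq U$.
- If $H\in\mathcal L_r(e_j)$, then $C\not\succeq H$, because $e_j$ does not serve $e_i$. So each component of $H$ occurs in $U$.

Give $e_1$ probability $1-8\varepsilon$, and spread the rest uniformly over $e_i,\bar e_i$ for $i\ge2$. If $m\le(\alpha-1)/(64\varepsilon)$, the expected number of draws from these $\alpha-1$ pairs is at most $(\alpha-1)/8$. With probability at least $3/4$, more than half of the pairs are therefore unseen. By the claim, the learner misclassifies one member of each unseen pair. Its error then exceeds $2\varepsilon$. □

**Theorem 2** *Let $s$ be the number of body literals of $C$ whose predicate symbol occurs more than $r$ times in the body. Then*
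$$\alpha_r(C)\le\left(1+\left\lceil\frac{s}{r(r+1)}\right\rceil\right)^{s}.$$

*Proof* For each positive example $e$ fix a match $\theta_e$ of $C$, and partition the body of $C$ according to images under $\theta_e$. Call a class *large* if it has more than $r$ members. Large classes contain only the $s$ literals counted in the statement, so there are at most $s/(r+1)$ of them. Group them into at most $\lceil s/(r(r+1))\rceil$ bundles of at most $r$ classes each. Colour each of the $s$ literals by the number of its bundle, or by $0$ if its class is not large.

It suffices to show that $e'$ serves $e$ when they give the same colouring. Let $H$ be the image of $C$ in $e'\times e$ under the pair of matches $(\theta_{e'},\theta_e)$. Then $C\succeq H\succeq e$, and the first projection is a match of $H$ in $e'$. The body literals of $H$ over a literal of $e'$ correspond to the $\theta_e$-classes which meet one $\theta_{e'}$-class. If that class is not large, it meets at most $r$ classes. If it is large, it lies within one colour, and this colour consists of at most $r$ classes of $\theta_e$. Hence $H\in\mathcal L_r(e')$. □

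Thus limited reuse costs little when the target has few repeated predicates. If no predicate occurs more than $r$ times, then $\alpha_r(C)=1$.

## 4 The cost of the two types of incompleteness

The negative examples in Theorem 1 can be very large. We now give lower bounds for one explicit target, using examples of linear size.

**Definition 6 (Lists)** The target $C_n$ is the following clause with $3n$ body literals:
$$h\leftarrow \mathrm{first}(Y_1),\ \bigwedge_{i<n}\mathrm{next}(Y_i,Y_{i+1}),\ \bigwedge_{i\le n}\big(\mathrm{val}(Y_i,X_i),\ \mathrm p(X_i)\big).$$
Let $\kappa$ assign a value to each $i\le n$. The *list* $e(\kappa)$ is obtained by replacing each $Y_i$ by a distinct item $y_i$ and each $X_i$ by $\kappa(i)$. Items and values are disjoint. A list may also contain *marks* $\mathrm{red}(y_i)$ and $\mathrm{blue}(y_i)$.

The clause $C_n$ has exactly one match in each list. To present lists to Progol, one adds an example identifier as an input argument of every predicate.

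*Example 1* The list with values $c,c,d,d$ has only two p-literals, so its space $\mathcal L_1$ does not contain $C_4$. The space does contain the instance of $C_4$ with $X_1=X_2$ and $X_3=X_4$. This instance fails to cover the list with values $c,d,c,d$.

**Lemma 1** *For every list $e$ there is a negative example $\bar e$ of size $O(n)$ such that $\bar e\succeq e$, and every clause $H$ with $H\succeq e$ and $C_n\not\succeq H$ covers $\bar e$.*

*Proof* Make three copies $y_i^{\rm live},y_i^{\rm stuck},y_i^{\rm idle}$ of each item, but omit $y_n^{\rm live}$. Make two copies $c^+,c^-$ of each value. Let $\bar e$ contain every literal on these copies which projects to a literal of $e$, except those of the forms
$$\mathrm{first}(y_1^{\rm idle}),\qquad \mathrm{next}(y_i^{\rm live},y_{i+1}^{\rm idle}),\qquad \mathrm{val}(y_i^{\rm stuck},c^+),\qquad \mathrm p(c^-).$$
The projection shows $\bar e\succeq e$.

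A match of $C_n$ in $\bar e$ would send each $Y_i$ to a copy of $y_i$. By the last two exclusions this copy is not stuck. By the first two and induction on $i$, it is live. This is impossible for $i=n$, so $\bar e$ is negative.

Now fix a match of $H$ in $e$, where $C_n\not\succeq H$. Send a variable $X$ over $c$ to $c^+$ if $\mathrm p(X)$ is in the body of $H$, and to $c^-$ otherwise. Classify the variables $Y$ over $y_i$ by induction on $i$:

- $Y$ is *reached* if the body contains $\mathrm{first}(Y)$, or contains $\mathrm{next}(Y',Y)$ with $Y'$ live.
- $Y$ is *live* if it is reached and the body contains $\mathrm{val}(Y,X)$ and $\mathrm p(X)$ for some $X$.
- $Y$ is *stuck* if it is reached but not live, and *idle* if it is not reached.

A live variable over $y_n$ would give a match of $C_n$ in $H$, so there is none. Send each $Y$ to the corresponding copy. No literal is sent to an excluded form, so $H\succeq\bar e$. □

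Given a distribution on lists, its *paired distribution* draws a list $e$ and returns $e$ or $\bar e$ with equal probability.

**Lemma 2** *Under a paired distribution, a learner confined to $\mathcal H$ has expected error at least $(1-\gamma)/2$. Here $\gamma$ is the probability, over $S$ and an independent list $e$, that $C_n\succeq H\succeq e$ for some $H\in\mathcal H(S)$.*

*Proof* By Lemma 1, a clause which covers exactly one of $e$ and $\bar e$ satisfies $C_n\succeq H\succeq e$. If $\mathcal H(S)$ has no such clause, the learner gives both examples the same label. □

A clause $H$ with $C_n\succeq H$ subsumes no negative example. Negative seeds therefore never contribute to $\gamma$.

### 4.1 Limited reuse of literals

We also allow the bottom clause to be the lgg of $t$ examples. Let $\mathcal H_{r,t}(S)$ be the union of the spaces $\mathcal L_r(e_1\times\dots\times e_t)$ over all $e_1,\dots,e_t\in S$, and let $\mathcal H_{r,1}=\mathcal H_r$.

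**Lemma 3** *Suppose that $H\in\mathcal L_r(e(\kappa_1)\times\dots\times e(\kappa_t))$ and $C_n\succeq H\succeq e(\kappa)$. Then $\kappa$ takes at most $r$ values on any set of indices on which $\kappa_1,\dots,\kappa_t$ are all constant.*

*Proof* Let $\sigma$ be a match of $C_n$ in $H$. Matches of $C_n$ in lists are unique. So the $r$-to-one match of $H$ in the product sends $\mathrm p(X_i)\sigma$ to $\mathrm p((\kappa_1(i),\dots,\kappa_t(i)))$. Likewise the match of $H$ in $e(\kappa)$ sends it to $\mathrm p(\kappa(i))$. Indices with different $\kappa$-values therefore give different literals of $H$. On a set as in the statement, these literals all lie over one literal of the product. □

**Theorem 3** *Let the target be $C_n$ and let the sample have size $m$.*

1. *If $n\ge12r^2$, there is a paired distribution under which every learner confined to $\mathcal H_r$ has expected error at least*
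$$\tfrac12\Big(1-m\,(12r^2/n)^{n/2}\Big).$$
2. *If $n\ge8rt$, there is a paired distribution under which every learner confined to $\mathcal H_{r,t}$ has expected error at least*
$$\tfrac12\Big(1-m^t\exp\big(-n/(32t)\big)\Big).$$

*Proof* (1) Put $q=\lfloor n/(2r)\rfloor$, so that $q\ge n/(4r)\ge r$. Choose the values $\kappa(i)$ independently and uniformly from $\{1,\dots,q\}$. Fix a seed $e(\kappa_1)$. By Lemma 3, it can serve $e(\kappa)$ only if $\kappa$ takes at most $r$ values on each of the at most $q$ classes of $\kappa_1$. Take a union bound over the choices of an $r$-element set of values for each class. Since $rq\le n/2$, the probability is at most
$$\binom qr^{q}\Big(\frac rq\Big)^n\le\Big(\frac{3q}r\Big)^{n/2}\Big(\frac rq\Big)^n=\Big(\frac{3r}q\Big)^{n/2}\le\Big(\frac{12r^2}n\Big)^{n/2}.$$
Sum over the $m$ seeds and apply Lemma 2.

(2) Independently for each $i$, put $\kappa(i)=i$ with probability $1/(2t)$, and $\kappa(i)=0$ otherwise. Fix a $t$-tuple of places in the sample, and let $\kappa_1,\dots,\kappa_t$ describe the lists drawn there. Let $Z$ count the indices $i$ with $\kappa(i)=i$ and $\kappa_1(i)=\dots=\kappa_t(i)=0$. These events are independent for different $i$. Each has probability at least
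$$\frac1{2t}\Big(1-\frac1{2t}\Big)^t\ge\frac1{4t}.$$
By Lemma 3, the tuple contributes to $\gamma$ only if $Z\le r\le n/(8t)$. By Remark 2 this has probability at most $\exp(-n/(32t))$. Sum over the $m^t$ tuples and apply Lemma 2. □

**Corollary 1** *Let the signature contain a propositional head and at least two unary and two binary predicates. For $1\le r\le k/24$, the number of examples which a learner confined to $\mathcal H_r$ needs in order to learn all clauses with at most $k$ body literals to accuracy $1/8$ is*
$$2^{\Theta(k\log(2+k/r^2))}.$$

*Proof* The upper bound follows from Theorem 1(1) and Theorem 2. For the lower bound take $n=\lfloor k/3\rfloor\ge8r$. A successful learner has expected error at most $\frac23\cdot\frac18+\frac13=\frac5{12}$. If $n\ge144r^2$, Theorem 3(1) gives $m\ge\frac16(n/r^2)^{n/4}$. Otherwise Theorem 3(2) with $t=1$ gives $m\ge\frac16\exp(n/32)$. □

As $r$ grows to $\sqrt k$, the cost falls from $k^{\Theta(k)}$ to $2^{\Theta(k)}$. It then remains exponential up to $r=k/24$.

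*Remark 3* These distributions are easy for Plotkin's lgg. In the product of the positive examples, keep the part reached from the first-literal through next, val and p. This is the list whose $i$th value is the tuple of all the $i$th values, and it can be computed in polynomial time. Under the distribution of Theorem 3(1) with $r=1$, three positive examples give $n$ distinct tuples with probability at least $1-\binom n2q^{-3}=1-O(1/n)$. The result is then exactly $C_n$. Short least generalisations relative to a bottom clause can thus cost a superexponential number of examples.

### 4.2 The order of literals

Theorem 3 applies to the relaxation in which selection functions are injective but need not be increasing. The other proposed relaxation keeps the order and allows unlimited reuse, as does the original operator of Muggleton (1995). We consider it under the modes
$$\mathrm{first}(-),\quad\mathrm{red}(-),\quad\mathrm{blue}(-),\quad\mathrm{next}(+,-),\quad\mathrm{val}(+,-),\quad\mathrm p(+).$$

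**Definition 7 ($\mathcal H_\to$)** An ordered clause is *legal* if each input variable of a body literal is an output of an earlier body literal. In a bottom clause, a literal without inputs has *layer* 1. Any other literal has layer one more than the greatest depth of its inputs. The *depth* of a variable is the least layer of a literal which outputs it. Each bottom clause is sorted by layer, with ties broken arbitrarily. $\mathcal H_\to(S)$ is the set of legal ordered clauses which have a match in some $e\in S$ whose selection function is non-decreasing.

This is the order in which saturation, carried out one depth at a time, produces literals.

**Theorem 4** *There is a paired distribution such that $C_n$ has a one-to-one match in every positive example, and every learner confined to $\mathcal H_\to$ has expected error at least*
$$\tfrac12\Big(1-m\,2^{-\lfloor(n-1)/2\rfloor}\Big).$$

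*Proof* Take a list with $n$ distinct values. For each odd $i\ge3$, mark $y_i$ red or blue by an independent fair coin. Odd items have depth 1 and even items have depth 2. Thus, for odd $i\ge3$, the literal $\mathrm{val}(y_i,\kappa(i))$ is in layer 2 and $\mathrm{next}(y_{i-1},y_i)$ is in layer 3.

Suppose that $H$ comes from the seed $e'$ as in Definition 7, and that $\sigma$ is a match of $C_n$ in $H$. Let $i\ge3$ be odd. The literal $\mathrm{val}(Y_i,X_i)\sigma$ lies over $\mathrm{val}(y_i,\kappa(i))$. Its input $Y_i\sigma$ is an output of an earlier literal of $H$. That literal lies over a literal of $e'$ which outputs $y_i$ and has layer at most 2. The only such literal is the mark of $y_i$. Hence $H$ contains this mark, applied to $Y_i\sigma$.

Every match of $H$ in a list sends $Y_i\sigma$ to $y_i$. So $H$ covers a list only if all its $\lfloor(n-1)/2\rfloor$ marks agree with those of $e'$. Sum over the seeds and apply Lemma 2. □

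## 5 Identification from a single example

In this section the target is a finite theory $\mathcal T$, and all predicates have arity at most a constant $a$. A *membership query* presents an example and asks whether $\mathcal T$ covers it (Angluin 1988). We write $|E|$ for the number of literals of $E$.

**Theorem 5** *Let $\bot$ be a positive example such that every match in $\bot$ of a clause of $\mathcal T$ is two-to-one. Given $\bot$ and membership queries, Algorithm 1 below returns a clause which subsumes $\bot$ and is subsume-equivalent to a member of $\mathcal T$. For fixed $a$, it runs in time polynomial in $|\bot|$.*

By Definition 1, two-to-one includes one-to-one. Deleting literals and splitting variables is not enough to prove the theorem.

*Example 2* Let $\bot$ be $h\leftarrow\mathrm f(X,Y),\mathrm g(Y,X)$, and let the target be
$$h\leftarrow\mathrm f(X_1,Y_1),\ \mathrm g(Y_1,X_2),\ \mathrm f(X_2,Y_2),\ \mathrm g(Y_2,X_1).$$
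Every deletion or split in $\bot$ breaks the cycle and gives a negative example. Yet the target is strictly more general than $\bot$.

A clause $E$ can have exponentially many such double covers. We shall test all of them with polynomially many queries.

The *nodes* of a clause are its literals and variables. A *position* $(M,j)$ joins the literal $M$ to its $j$th argument. Fix a match $\theta$ of $C$ in $E$. Let $x$ be a node of $C$ and $d=(M,j)$ a position incident with $x\theta$. The *$d$-neighbours* of $x$ are the nodes joined to $x$ by a position $(M',j)$ with $M'\theta=M$. A literal has exactly one $d$-neighbour for each such $d$.

**Definition 8** A *section* of $\theta$ is a match of $E$ in $C$ which sends each variable $v$ to a variable over $v$. A set $A$ of nodes of $C$ is *closed* if every $x\in A$ has a $d$-neighbour in $A$ for every position $d$ incident with $x\theta$.

The next lemma is the propagation argument for 2-satisfiability (Even et al. 1976) in our setting.

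**Lemma 4** *Suppose that $\theta$ is onto and two-to-one, and has no section. Then $E$ has a literal $L$ such that no closed set contains exactly one literal over $L$.*

*Proof* Say that a closed set *decides* a literal $M$ of $E$ if it contains exactly one literal over $M$. Suppose that there is a sequence of closed sets in which every literal of $E$ is decided. For each $M$, let $M^*$ be the literal over $M$ in the first set which decides $M$.

Let positions $(M,j)$ and $(M',j')$ hold the same variable $v$. We show that the $j$th argument $u$ of $M^*$ is also the $j'$th argument of $M'^*$. Let $A$ be the first set which decides $M$. By symmetry, assume that no earlier set decides $M'$.

Closure gives $u\in A$. Any variable of $A$ over $v$ has an $(M,j)$-neighbour in $A$, and this must be $M^*$. So $u$ is the only variable of $A$ over $v$. It follows that every literal of $A$ over $M'$ has $u$ as its $j'$th argument. There is at least one such literal, because $u$ has an $(M',j')$-neighbour in $A$. If there is exactly one, it is $M'^*$. If there are two, they are all the literals over $M'$, and $M'^*$ is among them.

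The map $v\mapsto u$ is therefore well defined, and it sends each $M$ to $M^*$. It is a section, which is a contradiction. □

We now build one set of literals which records all the ways in which propagation from $L$ can fail.

**Definition 9 (Near misses)** Fix a literal $L$ of $E$ and put $\nu=2(a+1)|E|$.

- A *label* $y$ over a node $v$ of $E$ specifies times $\tau_1(y),\tau_2(y)\in\{1,\dots,\nu,\infty\}$. For each finite $\tau_i(y)$ it specifies a *reason* $d_i(y)$, which is a position incident with $v$. A label over $L$ also has an *index* $b(y)\in\{1,2\}$, and $\tau_{b(y)}(y)$ must be finite. Labels over different nodes are distinct.
- Let the position $d$ join $v$ and $v'$. Labels $y$ over $v$ and $y'$ over $v'$ are *compatible along $d$* if the following holds for $i=1,2$, and also with the two labels exchanged. If $\tau_i(y)$ is finite and $d_i(y)=d$, then either $\tau_i(y')<\tau_i(y)$, or $v'=L$ and $b(y')\ne i$.
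- The variables of $D_L$ are the labels over the variables of $E$. Consider a literal $M$ of $E$ with arguments $v_1,\dots,v_l$, and labels $y_j$ over $v_j$. The literal obtained by replacing the $j$th argument by $y_j$, for every $j$, is in $D_L$ if some label over $M$ is compatible with each $y_j$ along $(M,j)$.

A *near miss* of $E$ is a clause consisting of all the body literals of some $D_L$ and one of its head literals.

For fixed $a$ there are $O(|E|^4)$ labels over each node. So all near misses can be listed in polynomial time. Sending each label to the node over which it lies is a match of a near miss in $E$, which we call the *projection*.

**Lemma 5** *The projection of a near miss has no section.*

*Proof* A section chooses a label $y_v$ over each variable $v$ of $E$. By the definition of $D_L$, it extends to a choice of labels over all the literals, compatible along every position. Let $b=b(y_L)$. Then $\tau_b(y_L)$ is finite. Choose the node $v$ for which $\tau_b(y_v)$ is least, and let $v'$ be the other end of the position $d_b(y_v)$. Compatibility requires either $\tau_b(y_{v'})<\tau_b(y_v)$, or $v'=L$ and $b(y_L)\ne b$. Both are impossible. □

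**Lemma 6** *If $C$ has a match in $E$ which is onto and two-to-one and has no section, then $C$ covers a near miss of $E$.*

*Proof* Take $L$ from Lemma 4. Give the one or two literals over $L$ distinct indices from $\{1,2\}$. The clause $C$ has at most $\nu$ nodes.

For each index $i$ in use, run the following process. Start with all the nodes of $C$, except the literal over $L$ with the other index, if there is one. While some remaining node $x$ has no remaining $d$-neighbour for a position $d$ incident with its image, delete $x$. Record the number of this step as $\tau_i(x)$ and record $d$ as $d_i(x)$. Set all other times to $\infty$.

The nodes which survive form a closed set. By the choice of $L$, the literal with index $i$ is therefore deleted. Hence every node of $C$ receives a valid label. When $x$ is deleted with reason $d$, each $d$-neighbour of $x$ has either been deleted earlier or is the excluded literal. So labels are compatible along every position. Sending the variables of $C$ to their labels maps $C$ into $D_L$, and thus into the near miss which contains the image of its head. □

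**Algorithm 1**

1. Let $E=\bot$.
2. Go through the body literals of $E$ once, deleting each one if the clause without it is still positive.
3. Query every near miss of $E$. If one is positive, let it be the new $E$ and go to step 2.
4. Return $E$.

*Proof of Theorem 5* Throughout the run, $E$ is positive and $E\succeq\bot$. A match in $E$ of a clause of $\mathcal T$ composes to a match in $\bot$, so it is two-to-one. After step 2 every such match is also onto, since a literal which it missed would have been deleted. In particular $|E|\le2|\bot|$ after step 2.

Suppose that the algorithm stops, and take a match of some $C\in\mathcal T$ in $E$. No near miss is positive, so by Lemma 6 this match has a section. Hence $C\succeq E$ and $E\succeq C$.

Now let $E$ and $E'$ be the results of two consecutive executions of step 2. Then $E'$ is a subclause of a near miss of $E$, and it projects into $E$. Some clause of $\mathcal T$ has a match in $E'$, and its composition with the projection is onto $E$. So the projection from $E'$ is onto the nodes of $E$. It is not a bijection, since its inverse would be a section, contrary to Lemma 5. Thus $E'$ has more nodes than $E$. There are therefore at most $2(a+1)|\bot|$ rounds, and each takes polynomial time. □

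The algorithm performs no subsumption test of its own. Every reduced clause satisfies the hypothesis of Theorem 5 for some example, namely itself. Two other cases are worth recording.

**Corollary 2** *Let the arity be bounded.*

1. *If each predicate occurs at most twice in the body of $\bot$, every clause of $\mathcal L_1(\bot)$ can be identified from $\bot$ and membership queries in polynomial time.*
2. *Clauses in whose body each predicate occurs at most twice can be identified from membership queries alone, in time polynomial in the size of the signature. We assume that the head predicate is known.*

*Proof* In both cases each predicate occurs at most twice in the body of the target, so every match is two-to-one. For (2), start from the one-variable clause whose body has one literal for each predicate. Every target covers it. □

## 6 Three uses of a literal

The number two cannot be increased in Theorem 5 or in Corollary 2. This holds even when the target is known to be a subclause of $\bot$.

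**Theorem 6** *For every $\ell\ge1$ there is a clause $\bot$ with $N=\Theta(2^\ell)$ literals, of arity at most three, in which each predicate occurs at most three times, with the following property. Any algorithm which identifies every subclause of $\bot$ from membership queries, with probability at least $2/3$, needs queries of total size $2^{\Omega(N/\log N)}$ in the worst case.*

*Proof* We first define a clause $E$ with a propositional head. Its body has two halves, which share only the variables $X_1,\dots,X_\ell$. Half $j\in\{1,2\}$ has its own variable $Y_u$ for each binary string $u$ of length at most $\ell$. Every body literal has its own predicate symbol. Given sets $A_1,A_2\subseteq\{0,1\}^\ell$, we attach a set of allowed bit tuples to each literal of half $j$:

| Arguments | Range | Allowed tuples |
|---|---|---|
| $(Y_u)$ | $u$ empty | $1$ |
| $(Y_u,Y_{u0},Y_{u1})$ | $u$ shorter than $\ell$ | $000,\ 110,\ 101$ |
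| $(Y_{u\beta},X_i)$ | $u$ of length $i-1<\ell$, $\beta\in\{0,1\}$ | $00,\ 01,\ 1\beta$ |
| $(Y_u)$ | $u$ of length $\ell$ | $0$, and also $1$ if $u\in A_j$ |

The clause $F(A_1,A_2)$ has copies $V^0,V^1$ of each variable $V$ of $E$. For each body literal of $E$ and each allowed tuple, it contains the literal on the corresponding copies. Clearly $F(A_1,A_2)\succeq E$.

The predicates of $E$ are distinct. So a match of $E$ in $F(A_1,A_2)$ is an assignment of bits which gives every literal an allowed tuple. In each half, the first two rows force the variables $Y_u$ with value 1 to form one path from the root to a leaf. The third row forces $X_1\cdots X_\ell$ to spell that leaf, and the fourth puts it in $A_j$. Conversely, any member of $A_1\cap A_2$ gives such an assignment. Hence
$$E\succeq F(A_1,A_2)\iff A_1\cap A_2\ne\emptyset.\tag{1}$$

Let $\bot=F(\{0,1\}^\ell,\{0,1\}^\ell)$. By (1), a variant of $E$ is a subclause of $\bot$. So is $F_A=F(A,\{0,1\}^\ell\setminus A)$, for every $A$. By (1), each $F_A$ is strictly more general than $E$.

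Let $D$ be a query with $z$ variables which $E$ does not cover. We claim that $F_A\succeq D$ for at most $z^{2\ell}$ sets $A$. Otherwise there are $A\ne A'$ and matches of $F_A$ and $F_{A'}$ in $D$ which agree on the $2\ell$ variables $X_i^0,X_i^1$. By symmetry assume $A\not\subseteq A'$. Use the first match on half 1 and the second on half 2. This gives a match of $F(A,\{0,1\}^\ell\setminus A')$ in $D$. By (1) we get $E\succeq D$, which is a contradiction.

Suppose that the queries of a run always contain at most $B$ variables in total. Fix the random bits and consider the run with target $E$. The run with target $F_A$ is identical unless $F_A$ covers one of these queries and $E$ does not. By the claim, this happens for at most $B^{2\ell}$ sets $A$. Identical runs cannot be correct for both targets. So, for a uniformly random $A$, the two runs must differ with probability at least $1/3$. Hence $B^{2\ell}\ge2^{2^\ell}/3$, which gives $B=2^{\Omega(N/\log N)}$. □

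## 7 Related work and discussion

Muggleton (1995) observed that Progol's refinement is incomplete, and Badea and Stanciu (1999) separated the two causes. The latter suggested that limited reuse is justified by the examples and the compression heuristic. Tamaddoni-Nezhad and Muggleton (2009) described the resulting space by selection functions, and took the non-decreasing variant from Kuwabara et al. (2006). These papers show that particular clauses are missing. We know of no earlier bound on the resulting sample complexity. Theorem 3 shows that no heuristic can compensate in the worst case, since it holds even for a learner which knows the target and the distribution.

The closest sample bounds are those of ten Cate et al. (2023). They show that algorithms which return a most specific or most general fitting concept are not sample-efficient. Their bounds concern a rule for choosing the hypothesis, whereas ours concern the space and allow any rule. Computational hardness of learning conjunctive queries (ten Cate et al. 2024) is a separate obstacle. The symmetry argument in Theorem 1 follows Haussler et al. (1994), and the skewed distribution follows Ehrenfeucht et al. (1989). The distribution in Theorem 3(2) is the usual random construction of cover-free families (Erdős et al. 1985). Lemma 1 is an explicit case of the duality between trees and their obstructions (Nešetřil and Tardif 2000).

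Generalising one example by asking questions goes back to Sammut and Banerji (1986). Arias and Khardon (2006) showed that clauses of bounded length are not properly learnable from membership queries alone in polynomial time. Ten Cate and Dalmau (2021) proved that c-acyclic queries, in which every cycle passes through a head variable, are so learnable. They also proved that, up to equivalence, only these can be separated from all other conjunctive queries by finitely many examples. Algorithm 1 uses their scheme of alternating minimisation with a set of candidate generalisations, called a frontier. What is new is a polynomial frontier for arbitrary cyclic clauses, relative to two-to-one matches. Relative frontiers were known to exist for classes of bounded expansion (Nešetřil and Ossona de Mendez 2008), but by a non-elementary construction.

Saraiya (1991) showed that containment of conjunctive queries is tractable when each predicate occurs at most twice. Theorems 5 and 6 find a threshold at the same place for learning. Our labels act as locally checkable proofs that no section exists. The gluing argument in Theorem 6 is adapted from the lower bound for certifying non-3-colourability by Göös and Suomela (2016).

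The results have limits. The upper bound in Theorem 1 concerns examples and not running time, and it ignores modes. We have no matching upper bound for Theorem 4, or for Theorem 3(2) when $t>1$. The lower bounds are worst-case over distributions. They do not cover systems which compose clauses through recursion or invented predicates. Finally, Theorem 5 assumes that any finite set of facts may be presented as a query, which a fixed background theory may not permit.

## 8 Conclusions

We have measured the incompleteness of search bounded by a bottom clause. With random examples, using each literal once raises the worst-case sample complexity of a $k$-literal clause from $O(k\log k)$ to $k^{\Theta(k)}$. Allowing up to $k/24$ uses still leaves it exponential, and the order of literals has an exponential cost of its own. With membership queries and bounded arity, a limit of two uses in every match makes exact identification from one example possible in polynomial time, and a limit of three does not. No fixed limit on reuse is therefore efficient in both settings. A system which learns from random data must let the reuse of literals grow with the target, or construct its clauses in some other way.
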